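# Periodic ARX implementation of encrypted nonlinear controllers without observer stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear dynamic controller can run on encrypted data for unlimited time once it is rewritten as an auto-regressive model with exogenous inputs (ARX model). A recent construction does this by truncating an asymptotically stable observer form of the controller. We ask how much stability the observer needs, and find that it may even diverge. Let $L_k$ bound the Lipschitz constant of $k$ observer steps. For a closed loop that is robustly stable against perturbations of the controller state, we construct ARX controllers of any accuracy, with time-periodic coefficients, whenever $\sum_k1/L_k=\infty$. Conversely, for every submultiplicative sequence with $\sum_k1/L_k<\infty$, there is such a loop, with a disturbance input and two controller states, whose error is bounded away from zero over all continuous ARX controllers. The proposed order is optimal within a factor of two, in the worst case over controllers of all dimensions. The criterion extends to concave growth bounds.

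## 1. Introduction

Homomorphic encryption lets a remote computer evaluate a feedback law without seeing the signals (Kogiso and Fujita, 2015; Kim et al., 2016). Dynamic controllers are the difficult case. Their state is updated forever, whereas a ciphertext generally supports only a bounded number of successive operations unless it is bootstrapped.

For linear controllers, the recursion can be cut in several ways. The state can be reset periodically (Murguia et al., 2020), or the controller can be replaced by a finite-impulse-response filter (Schlüter et al., 2021). If the actuator re-encrypts the control input, an observable controller also has an exact ARX form (Teranishi et al., 2024; Lee et al., 2025). Schlor and Allgöwer (2025) compare approaches to the linear problem.

For nonlinear controllers, Jung et al. (2026) keep the recursion and use bootstrapping. Hong et al. (2025) avoid it by writing the controller in an observer form and running the observer from the zero state over the last $N$ samples. They assume that the observer forgets its initial state asymptotically, and leave the relaxation of this assumption for future work. The assumption fails whenever two distinct equilibria of the controller share an admissible input and output, as happens for an integrator followed by a non-injective output map.

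This paper asks what bound on the observer is really needed. We show that a rapidly diverging observer can rule out ARX implementation, while a slowly diverging one cannot, and we locate the boundary. The results concern robustly stable loops and continuous ARX laws that may depend on time.

- If the $k$-step Lipschitz bounds of the observer satisfy $\sum_k1/L_k=\infty$, then periodic ARX controllers achieve every accuracy. This covers marginal stability and linear divergence. If the controller itself obeys the bound, no re-encryption is needed.
- For submultiplicative bounds, this condition cannot be weakened when the plant may have disturbances.
- For such bounds, the construction has the optimal worst-case order within a factor of two, the controller dimension being unrestricted.
- For one fixed loop with no stable observer form, the least order for accuracy $\epsilon$ is $\Theta(1/\epsilon)$.

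The construction softens the periodic reset of Murguia et al. (2020). We shrink a stored *past* state a little at each step, and recompute the present state from it. Turning a slow motion of an initial point into an approximate trajectory is familiar from the theory of chain recurrence, where a similar series criterion describes linear weighted shifts (Alves et al., 2021). Our converse uses interval maps whose iterates grow slowly. These were studied by Polterovich and Sodin (2004), in whose work the summability of the reciprocal growth sequence also appears.

Section 2 states the problem, and Section 3 gives the construction and its converse. Section 4 determines the order for Lipschitz observers. Section 5 analyzes the fixed loop, and Section 6 concludes.

*Notation:* We use the infinity norm $\|\cdot\|$. A function on $[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing, and zero at zero, and of class $\mathcal K_\infty$ if it is also unbounded. We write $f^k$ for a $k$-fold composition and $x^+$ for $x(t+1)$. The projection onto a closed interval $I$ is $\operatorname{sat}_I$, and $\operatorname{sat}=\operatorname{sat}_{[-1,1]}$.

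## 2. Problem Formulation

Consider the plant

$$
x_p(t+1)=f_p(x_p(t),u(t),w(t)),\qquad y(t)=h_p(x_p(t)), \tag{1}
$$

with $x_p(0)\in X_0$ and disturbance $w(t)\in W$. A choice of $x_p(0)$ and $w(\cdot)$ is called a *scenario*. The given controller is

$$
x_c(t+1)=f_c(x_c(t),y(t))+e_c(t),\qquad u(t)=h_c(x_c(t)), \tag{2}
$$

where $f_c$ and $h_c$ are continuous, $x_c(0)=x_{c,0}$ is fixed, and $e_c$ is a perturbation. Bars denote the nominal signals, obtained with $e_c\equiv0$ in the same scenario.

Put $z=(x_c,x_p,u,y)$. The loop is *robustly stable* if there are $M,\delta_0>0$ and $\gamma\in\mathcal K$ such that, in every scenario and for all $t$,

$$
\|\bar z(t)\|\le M,\qquad
\|z(t)-\bar z(t)\|\le\gamma(\delta)\quad\text{whenever }\sup_\tau\|e_c(\tau)\|\le\delta\le\delta_0 . \tag{3}
$$

These are the closed-loop hypotheses of Hong et al. (2025), who consider a single scenario. Here they are imposed uniformly over scenarios, and only for small perturbations.

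Let $\mathcal V$ be a set of pairs $(y,u)$. For a robustly stable loop, we always take $\mathcal V$ to contain a ball about the origin of radius greater than $M$. Our design uses only the following property:

$$
\sup_\tau\|e_c(\tau)\|\le\delta\ \Longrightarrow\
\begin{cases}
\|x_p(t)-\bar x_p(t)\|\le\epsilon,\\
\|f_c(x_c(t),y(t))\|\le R,\\
(y(t),u(t))\in\mathcal V
\end{cases} \tag{4}
$$

for all $t$ and all scenarios. For small $\epsilon$, (3) implies (4) with $R=M+\epsilon$ and any $\delta\le\delta_0$ satisfying $\gamma(\delta)\le\epsilon$. The bound on $f_c$ follows by replacing $e_c(t)$ with zero.

**Assumption 1.** There is a continuous map $f_o$, called an observer form, such that

$$
f_o(x,y,h_c(x))=f_c(x,y)\quad\text{for all }x,y. \tag{5}
$$

Moreover, for all $x,x'$, all $k\ge0$, and all sequences $V\in\mathcal V^k$,

$$
\|f_o^k(x,V)-f_o^k(x',V)\|\le\beta(\|x-x'\|,k), \tag{6}
$$

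where $\beta(\cdot,k)\in\mathcal K_\infty$ and $\beta(s,0)=s$. □

Hong et al. require $\beta(s,k)\to0$ as $k\to\infty$. We allow $\beta$ to grow with $k$.

An *ARX controller (ARXC) of order $N\ge1$* is a law

$$
u(t)=G_t\big(y(t-1),\dots,y(t-N),\,u(t-1),\dots,u(t-N)\big), \tag{7}
$$

where signals at negative times are zero, and each $G_t$ is continuous and independent of the scenario. It is *periodic* if, for some $T\ge1$, $G_{t+T}=G_t$ for all $t\ge N$.

The controllers of Hong et al. have $T=1$ and apply the nominal input for $t<N$. Our construction has $T>1$ and perturbs the start-up inputs as well, so it needs a public step counter. Our lower bounds hold for all laws (7).

**Problem 1.** Determine the bounds $\beta$ that guarantee, for every $\epsilon>0$, an ARXC whose closed loop with (1) satisfies

$$
\|x_p(t)-\bar x_p(t)\|\le\epsilon\quad\text{for all }t\ge0\text{ and all scenarios}. \tag{8}
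$$

Determine also the order that is needed. □

## 3. Main Result

By (4), it suffices to make the controller state depend on a bounded window of data while keeping $\|e_c\|\le\delta$. Define $r_k(\delta)$ by

$$
\beta(r_k(\delta),k)=\delta .
$$

If the state of $k$ steps ago is moved by at most $r_k(\delta)$ and the observer is run again on the recorded signals, then the present state moves by at most $\delta$. Truncation discards the old state in one such move, so it needs a single term $r_N(\delta)$ to be large. However, the same old state can be moved at age $0$, again at age $1$, and so on. These moves add up, while each is charged to a different time step.

Accordingly, choose an integer $P\ge1$ with

$$
\sum_{k=0}^{P}r_k(\delta)\ge R, \tag{9}
$$

and define the weights

$$
\mu_{-1}=1,\qquad \mu_k=\max\Big\{0,\ 1-\frac1R\sum_{i=0}^kr_i(\delta)\Big\},\quad 0\le k\le P .
$$

Then $\mu_P=0$ and $0\le(\mu_{k-1}-\mu_k)R\le r_k(\delta)$.

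Let $\Phi_\tau^k(x)$ be the result of $k$ observer steps from $x$, driven by the actual signals $(y,u)$ at times $\tau,\dots,\tau+k-1$. With $t_j=1+j(P+1)$ for $j\ge0$, and $x_c(0)=x_{c,0}$, the proposed controller is

$$
\begin{aligned}
x^{(j)}&=f_o\big(x_c(t_j-1),y(t_j-1),u(t_j-1)\big),\\
x_c(t_j+k)&=\Phi_{t_j}^k\big(\mu_kx^{(j)}\big),\qquad 0\le k\le P,\\
u(t)&=h_c(x_c(t)).
\end{aligned} \tag{10}
$$

**Theorem 1.** Suppose that (4), Assumption 1, and (9) hold. Then (10) is a periodic ARXC of order $2P$, and it achieves (8). □

*Proof:* Since $\mu_P=0$, we have $x_c(t_j+P)=\Phi_{t_j}^P(0)$, and hence $x^{(j+1)}=\Phi_{t_j}^{P+1}(0)$. For $j\ge1$, this gives

$$
x_c(t_j+k)=\Phi_{t_j}^k\Big(\mu_k\,\Phi_{t_{j-1}}^{P+1}(0)\Big). \tag{11}
$$

The right side is a continuous function of the last $P+1+k\le2P$ samples if $k<P$, and of the last $P$ samples if $k=P$. For $t\le P$, the state depends only on the constant $x_{c,0}$ and the $t$ samples received so far. Thus (10) has the form (7) with $N=2P$, and it has period $P+1$ from time $P+1$ on.

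Define $e_c(t)=x_c(t+1)-f_c(x_c(t),y(t))$. We prove $\|e_c(t)\|\le\delta$ by induction. Suppose this holds at all times before $t$. The signals up to time $t$ do not depend on $e_c(t),e_c(t+1),\dots$, so the conclusions of (4) apply to them.

Write $t+1=t_j+k$ with $0\le k\le P$. By (5), $x^{(j)}=f_c(x_c(t_j-1),y(t_j-1))$, so $\|x^{(j)}\|\le R$. Again by (5),

$$
f_c(x_c(t),y(t))=f_o(x_c(t),y(t),u(t))=\Phi_{t_j}^k\big(\mu_{k-1}x^{(j)}\big),
$$

where the case $k=0$ is the definition of $x^{(j)}$. The driving signals lie in $\mathcal V$, so (6) yields

$$
\|e_c(t)\|=\big\|\Phi_{t_j}^k(\mu_kx^{(j)})-\Phi_{t_j}^k(\mu_{k-1}x^{(j)})\big\|
\le\beta\big((\mu_{k-1}-\mu_k)R,k\big)\le\delta .
$$

This completes the induction, and (4) gives (8). ■

For encrypted operation, (11) shows that a fresh ciphertext passes through at most $2P$ evaluations of $f_o$, one multiplication by a public scalar, and one evaluation of $h_c$. If $x^{(j)}$ is stored, each step takes at most $P$ evaluations of $f_o$. When Assumption 1 holds with $f_o=f_c$, the law uses only past values of $y$, and the actuator need not re-encrypt anything.

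**Remark 1.** If $\mathcal V$ is compact and (9) is strict, then $f_o$ can be replaced by a polynomial map, which need not satisfy (5) or (6). To see this, compute the weights from $\delta'<\delta$ and $R'>R$ that still satisfy (9), and put $\eta=\min\{R'-R,(\delta-\delta')/2\}$.

Let $x^*(t)$ be the value of the exact formula (10) on the recorded signals, and $x_c(t)$ the value computed with the polynomial. The formula has bounded length and its data lie in a compact set. By the Weierstrass theorem, a sufficiently good approximation gives

$$
\|x_c(t)-x^*(t)\|\le\eta,\qquad \|f_o(x_c(t),y(t),u(t))-f_o(x^*(t),y(t),u(t))\|\le\eta .
$$

In the induction above, the exact restart states then have norm at most $R'$, and $\|e_c(t)\|\le\delta'+2\eta\le\delta$. If $h_c$ is polynomial, so is every $G_t$. □

**Remark 2.** A standard way to make a system forget is to replace $f_o$ by $cf_o$, with $c$ slightly below one. This idea also underlies Halpern's iteration (Halpern, 1967; Bravo et al., 2026). It need not make a marginally stable nonlinear observer stable. The map $f(x)=\max\{3-2x,(3-x)/2\}$ is its own inverse, so all its iterates are $2$-Lipschitz. Yet for every $c\in(1/2,1)$, the map $cf$ exchanges the two points $3c/(1+c)$ and $3c/(2+2c)$. □

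We turn to the converse. A general ARXC might store information in small deviations of its own output, and a lower bound has to exclude this. The next lemma does so whenever one input can reverse the sign of the output difference between two runs.

**Lemma 1.** Write $y=(a,b)$ with $b$ scalar. Fix $y^\pm(0)$ and $a^\pm(1),\dots,a^\pm(N+1)$, with $a^+(t)=a^-(t)$ for $t\ge2$. For $b(1),\dots,b(N+1)\in[-1,1]$, let $u^\pm$ be the outputs of an ARXC of order $N$ fed with $y^\pm(0)$ and then $y^\pm(t)=(a^\pm(t),b(t))$. It is impossible that

$$
|b(t)|=1\ \Longrightarrow\ b(t)\big(u^+(t+1)-u^-(t+1)\big)>0 \tag{12}
$$

holds for all such sequences $b$ and all $1\le t\le N+1$. □

*Proof:* Assume (12). The difference $u^+(t+1)-u^-(t+1)$ is a continuous function of $b(1),\dots,b(t)$, with opposite signs at $b(t)=1$ and $b(t)=-1$. By the intermediate value theorem, we can choose $b(1),\dots,b(N)$ successively so that $u^+(t)=u^-(t)$ for $2\le t\le N+1$.

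Now set $b(N+1)=1$. The two runs have the same $(y,u)$ at times $2,\dots,N+1$. Hence $u^+(N+2)=u^-(N+2)$ by (7), contradicting (12). ■

We will apply the lemma with a plant that relays its disturbance and records its input:

$$
x_p=(y,p),\qquad y(t+1)=w(t),\qquad p(t+1)=Ku(t). \tag{13}
$$

For this plant, (8) means $|u(t)-\bar u(t)|\le\epsilon/K$ for all $t$.

**Theorem 2.** Suppose that each $\beta(\cdot,k)$ is concave and that $\beta(s,i+j)\le\beta(\beta(s,i),j)$ for all $s,i,j$. Then the following are equivalent.

(a) $\sum_{k\ge0}r_k(\delta)=\infty$ for every $\delta>0$.

(b) For every robustly stable loop satisfying Assumption 1 with this $\beta$, and every $\epsilon>0$, some periodic ARXC achieves (8).

(c) The same holds with arbitrary ARXCs.

If (a) fails, there is a counterexample to (c) with two controller states, $f_o=f_c$, and linear $\gamma$. □

*Proof:* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Suppose that $\sum_kr_k(\delta_1)<\infty$ for some $\delta_1>0$. We construct the counterexample in four steps.

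*Step 1: a summable sequence of lengths.* Put $L_k=\delta_1/r_k(\delta_1)$, so that $\sum_k1/L_k<\infty$. Concavity and monotonicity give

$$
\beta(s,k)\ge\min\{L_ks,\delta_1\}. \tag{14}
$$

Also, $L_k>1$ for every $k\ge1$. Otherwise $\beta(\delta_1,k)\le\delta_1$, and the composition inequality gives $r_{mk}(\delta_1)\ge\delta_1$ for all $m$, contradicting summability.

Set $g_0=1$. For $k\ge1$, let $g_k$ be the maximum of $1/(L_{k_1}\cdots L_{k_m})$ over all partitions $k=k_1+\dots+k_m$ into positive integers. Appending the part $j$ to a partition of $k-j$ shows that

$$
g_{k-j}/g_k\le L_j,\qquad 1\le j\le k. \tag{15}
$$

Bounding each maximum by the sum over unordered partitions gives

$$
\sum_{k\ge0}g_k\le\prod_{k\ge1}\Big(1-\frac1{L_k}\Big)^{-1}<\infty .
$$

Rescale all the $g_k$ by one factor so that their sum is $A:=\delta_1/2$. This preserves (15).

*Step 2: a bistable map of slow growth.* Divide $(0,A]$ into consecutive closed intervals $J_0,J_1,\dots$ of lengths $g_0,g_1,\dots$, starting from the right. Define a continuous, odd, nondecreasing function $\varphi:\mathbb R\to[-A,A]$ as follows. For $k\ge1$, it maps $J_k$ affinely onto $J_{k-1}$. On $[A-g_0,\infty)$, it equals $A$.

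On $J_k$, the iterate $\varphi^j$ has slope $g_{k-j}/g_k$ if $k\ge j$, and is constant otherwise. By (15) and (14), for $j\ge1$,

$$
|\varphi^j(\xi)-\varphi^j(\xi')|\le\min\{L_j|\xi-\xi'|,2A\}\le\beta(|\xi-\xi'|,j). \tag{16}
$$

*Step 3: the loop.* Let $y=(a,b)$, and let $I(a)$ be the interval with center $2A\operatorname{sat}(a)$ and radius $A$. The controller has state $(\xi,u)$, initial state $(A,0)$, and nominal update

$$
\xi^+=\operatorname{sat}_{I(a)}(\varphi(\xi)),\qquad u^+=\operatorname{sat}(b)\,\operatorname{sat}_{I(a)}(\varphi(\xi)).
$$

Thus $a=\pm1$ sets $\xi$ to $\pm A$, while $a=0$ holds that value.

Since $\varphi$ is continuous and nondecreasing, $\varphi\circ\operatorname{sat}_I=\operatorname{sat}_{\varphi(I)}\circ\,\varphi$ for every compact interval $I$. For any inputs, $j$ updates of $\xi$ therefore amount to $\varphi^j$ followed by projections onto intervals. Projections are $1$-Lipschitz and $|\operatorname{sat}(b)|\le1$. So (16) proves Assumption 1 with $f_o=f_c$ and no restriction on the signals.

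Take the plant (13) with $K=1$, $x_p(0)=0$, and $W=\{-1,0,1\}\times[-1,1]$. Then $\bar\xi(t)\in\{-A,A\}$, and $\varphi(\xi)=\bar\xi$ whenever $|\xi-\bar\xi|\le g_0$. By induction, perturbations of size $\delta\le g_0$ cause deviations of at most $\delta$. Larger ones cause deviations of at most $2A+\delta$. Hence (3) holds for every $\delta_0$, with $\gamma(s)=(1+2A/g_0)s$.

*Step 4: no ARXC is accurate.* Suppose that an ARXC of some order $N$ achieves (8) with $\epsilon<A$. Choose $a^\pm(1)=\pm1$ and $a^\pm(t)=0$ for $t\ge2$. Every sequence $b$ in Lemma 1 arises from a scenario, and $\bar u^\pm(t+1)=\pm Ab(t)$ for $t\ge1$. When $|b(t)|=1$, the expression in (12) is at least $2A-2\epsilon>0$. This contradicts Lemma 1. ■

## 4. Lipschitz Observer Case

Now let

$$
\beta(s,k)=L_ks,\qquad L_0=1,\qquad 0<L_{i+j}\le L_iL_j . \tag{17}
$$

Submultiplicativity is natural here, since the exact Lipschitz constants of the observer have this property. The hypotheses of Theorem 2 hold, and $r_k(\delta)=\delta/L_k$.

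**Corollary 1.** Under (17), ARXCs of every accuracy exist for all robustly stable loops satisfying Assumption 1 if and only if $\sum_k1/L_k=\infty$. □

To study the order, fix $\epsilon>0$ and $R>\delta>0$, and put

$$
P^*=\min\Big\{P:\ \sum_{k=0}^P\frac1{L_k}\ge\frac R\delta\Big\}.
$$

Let $N^*$ be the least $N$ such that every loop satisfying (4) and Assumption 1, of any dimension, has an ARXC of order $N$ that achieves (8). A minimum over an empty set is infinite.

**Theorem 3.** Under (17), $P^*\le N^*\le2P^*$. The lower bound is witnessed by robustly stable loops. If $\epsilon=\delta$ and $R\ge1$, these loops satisfy (3) with $M=R$, $\gamma(s)=s$, and $\delta_0=\delta$. □

*Proof:* The upper bound is Theorem 1. For the lower bound, fix $1\le N<P^*$ and define

$$
\kappa=R\Big/\sum_{k=0}^N\frac1{L_k},\qquad g_k=\frac{\kappa}{L_k},\qquad A_j=\sum_{k=0}^{N-j}g_k\quad(0\le j\le N).
$$

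Then $R=A_0\ge A_j\ge g_0=\kappa>\delta$.

Divide $[0,A_j]$, starting from the right, into intervals $J_{j,0},\dots,J_{j,N-j}$ of lengths $g_0,\dots,g_{N-j}$. For $1\le j\le N$, let $\varphi_j$ be the continuous, odd, nondecreasing function that maps $J_{j-1,k}$ affinely onto $J_{j,k-1}$ for $k\ge1$, and equals $A_j$ on $[A_{j-1}-\kappa,\infty)$.

Every nonzero slope of a composition $\varphi_j\circ\dots\circ\varphi_{j-m+1}$ has the form $g_{k-m}/g_k=L_k/L_{k-m}\le L_m$. Such a composition is therefore $L_m$-Lipschitz.

The controller is a delay line built from these maps. It has input $y=(a,c,b)$, state $(\xi_0,\dots,\xi_{N-1},u)$, and initial state $(A_0,\dots,A_{N-1},0)$. Put

$$
\zeta_0=R\operatorname{sat}(a),\qquad \zeta_j=\varphi_j(\xi_{j-1})\ \ (1\le j\le N),\qquad \theta_j(c)=\max\{0,1-|Nc-j|\},
$$

and define the nominal update by

$$
\xi_j^+=\zeta_j\ \ (0\le j<N),\qquad u^+=\operatorname{sat}(b)\sum_{j=0}^N\theta_j(c)\zeta_j .
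$$

Since $\sum_j\theta_j\le1$, we have $\|f_c\|\le R$. In the $m$-th update, each $\zeta_j$ is either independent of the initial state, or is a composition of $m$ consecutive maps applied to one initial coordinate. Hence Assumption 1 holds with $f_o=f_c$ and no restriction on the signals.

Take the plant (13) with $K=\epsilon/\delta$, $y(0)=(1,0,0)$, $p(0)=0$, and $W=\{-1,1\}\times[0,1]\times[-1,1]$. Nominally, each $\xi_j$ takes only the values $\pm A_j$, and $\varphi_{j+1}$ is constant within distance $\kappa$ of each of them. By induction, perturbations of size $s\le\delta$ leave every $\zeta_j$ at its nominal value. The controller state then deviates by at most $s$, and $p$ by at most $Ks$. This proves (4) and the assertions about (3).

Finally, suppose that an ARXC of order $N$ achieves (8), so that $|u-\bar u|\le\delta$. Choose $a^\pm(1)=\pm1$, $a^\pm(t)=1$ for $t\ge2$, and $c(t)=(t-1)/N$ for $1\le t\le N+1$. The selector $c$ follows the sign inserted at time $1$ down the line, so

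$$
\bar u^\pm(t+1)=\pm A_{t-1}b(t),\qquad 1\le t\le N+1 .
$$

As $A_{t-1}>\delta$, condition (12) holds. This contradicts Lemma 1, applied with $(a,c)$ in the role of $a$. ■

For $L_k=(k+1)^\alpha$, Theorem 3 gives the following worst-case orders as $R/\delta\to\infty$.

| Growth of the observer | Optimal order $N^*$ |
|---|---|
| $\alpha=0$ | $\Theta(R/\delta)$ |
| $0<\alpha<1$ | $\Theta\big((R/\delta)^{1/(1-\alpha)}\big)$ |
| $\alpha=1$ | $\Theta\big(e^{R/\delta}\big)$ |
| $\alpha>1$ | infinite |

## 5. Illustrative Example

The loops in Theorem 3 change with the accuracy, and their dimension grows with $N$. We now give one fixed loop that exhibits the first rate in the table.

The controller is an integrator followed by an absolute value. With input $y=(a,b)$ and state $(\xi,u)$, it is

$$
\xi^+=\xi+a,\qquad u^+=|\xi+b|,\qquad x_{c,0}=0. \tag{18}
$$

Assumption 1 holds with $f_o=f_c$ and $L_k=1$. No observer form is asymptotically stable. Indeed, by (5), the states $(3,3)$ and $(-3,3)$ are both fixed points of $f_o(\cdot,0,3)$ for every choice of $f_o$.

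The plant has state $(\sigma,a,b,q)$ and dynamics

$$
\sigma^+=\sigma,\qquad a^+=\sigma(w_1-u)-q-a,\qquad b^+=w_2,\qquad q^+=a-b. \tag{19}
$$

Its initial state is $(\sigma,3\sigma,0,0)$ with $\sigma\in\{-1,1\}$, and $W=[2,4]\times[-1,1]$. As shown below, the feedback makes $\xi$ track $\sigma w_1$ with a delay of two steps.

**Proposition 1.** The loop (18), (19) is robustly stable with $M=5$, $\gamma(s)=9s$, and $\delta_0=1/4$. For $0<\epsilon\le1$, the least order $N(\epsilon)$ of an ARXC achieving (8) satisfies

$$
\frac1\epsilon-5\le N(\epsilon)\le\frac{108}{\epsilon}.
$$

The upper bound is achieved without using past values of $u$. □

*Proof:* Let $e_c=(e_1,e_2)$ be bounded by $\delta\le1/4$, and put $d=\xi-q-\sigma u$. Then $d(0)=0$ and $\xi(1)=3\sigma+e_1(0)$, and direct substitution gives

$$
\xi(t+2)=\sigma w_1(t)+d(t)+e_1(t)+e_1(t+1).
$$

If $\sigma(\xi(t)+b(t))\ge0$, then also $d(t+1)=e_1(t)-\sigma e_2(t)$. This sign condition holds at $t=0$ and $t=1$. It persists by induction, because $|d(t)|\le2\delta$ implies $\sigma\xi(t+2)\ge2-4\delta\ge1$.

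Consequently, $\xi$ deviates from its nominal value by at most $4\delta$, and $u$ by at most $5\delta$. Since $a(t)=\xi(t+1)-\xi(t)-e_1(t)$, both $a$ and $q$ deviate by at most $9\delta$. The nominal signals are bounded by $5$, which proves robust stability. Theorem 1 with $\delta=\epsilon/9$, $R=6$, and $P=\lceil54/\epsilon\rceil-1$ gives the upper bound.

For the lower bound, set $w_1=3$ at negative times. In every scenario,

$$
\bar u(0)=\bar u(1)=0,\qquad \bar u(t)=w_1(t-3)+\sigma b(t-1)\quad(t\ge2). \tag{20}
$$

Suppose that an ARXC of order $N$ achieves (8), with $\epsilon(N+5)<1$. The equation for $a$ in (19) shows that $|u-\bar u|\le3\epsilon$ in every scenario.

Fix $\sigma$ and a sequence $b$ in $[-1,1]$. Feed the ARXC with $y(0)=(3\sigma,0)$ and $y(t)=(0,b(t))$ for $t\ge1$. By (19), the plant produces exactly these inputs under the disturbance

$$
w_2(t)=b(t+1),\qquad
w_1(t)=\begin{cases}3+u(t),&t=0,1,\\ u(t)-\sigma b(t-1),&t\ge2.\end{cases}
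$$

We claim that

$$
|w_1(t)-3|\le\epsilon(t+3)<1,\qquad 0\le t\le N+2 . \tag{21}
$$

If (21) holds before time $t$, the disturbance used so far lies in $W$ and extends to a scenario. By (20), $w_1(t)-w_1(t-3)=u(t)-\bar u(t)$, which has magnitude at most $3\epsilon$. This proves (21) by induction.

Denote the runs with $\sigma=\pm1$ by superscripts. For $1\le t\le N+1$,

$$
u^+(t+1)-u^-(t+1)=2b(t)+w_1^+(t+1)-w_1^-(t+1).
$$

By (21), the last two terms sum to less than $2$ in magnitude. Hence (12) holds, contradicting Lemma 1. ■

Plain truncation of (18) fails in this loop at every order. For $w\equiv(3,0)$, the nominal $y(t)$ vanishes for $t\ge1$. The truncated controller therefore outputs $u(N+1)=0$ while $\bar u(N+1)=3$, and the plant error reaches at least $1$.

## 6. Conclusion

For robustly stable loops, asymptotic stability of the observer form is unnecessary once the ARX coefficients may be periodic. For Lipschitz observers, the exact worst-case requirement is the divergence of $\sum_k1/L_k$, and the partial sums of this series determine the optimal order within a factor of two.

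We have not determined whether the same condition suffices for time-invariant laws, whether the factor of two can be removed, or whether the rates for diverging observers occur in a fixed dimension. The cost of the method in a concrete cryptosystem also remains to be evaluated.
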